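# How Far Can Transformations Take FACT? Sharp Limits of Feature Tests under Mean-Square Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FACT test of Chi, Fan and Lv assesses a feature through residual covariances of transformed variables. Its theory uses the random forests only through two mean squared error bounds, say $B_1\le B_2$, and requires a covariance of order $\sqrt{B_1B_2}$. We determine how far any test can go below this product rate, however many transformations are fitted. Let $\kappa$ be the largest residual covariance over all bounded pairs of transformations, and let $\epsilon$ bound the deviation of the conditional density ratio from one. The smallest detectable $\kappa$ is of order
$$\min\big\{\sqrt{B_1B_2}\,\exp(-\Theta(\epsilon^2/B_2)),\ B_1/\epsilon\big\}.$$
The lower bound holds at each alternative separately and for every sample size. It implies that a single pair of transformations is optimal against every weak alternative. Against suitable stronger alternatives, a test built from a two-source extractor beats the product rate exponentially under the same assumptions. For Hölder conditional copula densities and $B_1=B_2$, the product rate is optimal at every alternative, up to logarithms, exactly when the smoothness is at least $1/2$.

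*Running title*: Limits of FACT

## 1 Introduction

Random forests (Breiman, 2001) often predict well, but they do not reveal which features matter. One remedy is to test whether a feature $X$ is conditionally independent of the response $Y$ given the remaining features $Z$. Shah and Peters (2020) proved that this is impossible without assumptions. They also proposed the generalised covariance measure, which is valid when two regressions are accurate enough.

Chi, Fan and Lv (2022), hereafter CFL, adapted this idea to random forests, whose high-dimensional rates can be slow (Chi, Vossler, Fan and Lv, 2022). Their FACT test regresses $L$ pairs of transformations $g_{1l}(Y)$ and $g_{2l}(X)$ on $Z$, with mean squared errors at most $B_1$ and $B_2$. Their Theorem 2 allows an inference sample of size $n\le 1/(B_1B_2)$. It gives power once one of the signals
$$\kappa_l=\mathbb E\,\mathrm{Cov}\{g_{1l}(Y),g_{2l}(X)\mid Z\}$$
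is much larger than $n^{-1/2}$. Some pair must therefore have a signal above $\sqrt{B_1B_2}$. CFL show that additional transformations can help, and leave their choice open.

We ask how much they can help. Every fitted transformation further constrains the null hypothesis. A test may exploit all these constraints jointly, and it need not be a residual covariance test. Can it detect dependence for which *every* pair has a signal below $\sqrt{B_1B_2}$?

The closest earlier result is due to Balakrishnan, Kennedy and Wasserman (2023). For binary variables, they show that $n^{-1/2}+\sqrt{B_1B_2}$ is the minimax rate for estimating the expected conditional covariance from black-box fits. Faster rates are known under additional structure. Examples are independent non-Gaussian treatment noise (Jin, Mackey and Syrgkanis, 2025), approximate sparsity (Bradic et al., 2019), and approximation by a function class of controlled complexity (Gu et al., 2026; Gu, 2026; Hu and Simchi-Levi, 2026). These works concern the worst case for one functional. Kernel tests combine many transformations, but their guarantees again involve a product of regression errors (Bergen, Sejdinovic and Didelez, 2026). To our knowledge, neither a lower bound covering arbitrary alternatives and families of transformations, nor an exponential improvement using only mean squared error bounds, was available.

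Table 1 gives our answer. In each row, every alternative below the stated level is undetectable, and some alternative at that level is detectable.

| Alternatives | Smallest detectable signal |
|---|---|
| Amplitude $\epsilon^2\le\min(B_2,B_1/B_2)$ | $\sqrt{B_1B_2}$, attained at each alternative by one pair |
| Amplitude $\epsilon\le1/4$ | $\min\{\sqrt{B_1B_2}\,e^{-\Theta(\epsilon^2/B_2)},\,B_1/\epsilon\}$ |
| Hölder smoothness $\beta$, with $B_1=B_2=B$ | $B^{\max\{1,(2\beta+1)/(4\beta)\}}$, up to logarithms |

Table 1: Orders of the detection limits, for $B_1\le B_2$ and $\epsilon\gtrsim\sqrt{B_1B_2}$.

Our main tool explains a given dependence exactly by a hidden common cause that barely moves any conditional mean. The cause is a random list containing $X$ among decoys, whose intensity is chosen through Grothendieck's inequality. Such lists are related to dependent random choice (Fox and Sudakov, 2011) and to conditional importance resampling (Andrieu, Doucet and Holenstein, 2010). We then hide the cause inside $Z$, following Robins et al. (2009) and Shah and Peters (2020). The matching test combines random two-source extractors (Chor and Goldreich, 1988) with small-bias sets (Naor and Naor, 1993).

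Section 2 sets up the problem, Section 3 describes two tests, and Section 4 states the main results. The Supplementary Material contains all proofs.

## 2 Random forests consistency and valid tests

We observe a training sample of size $N$ and an independent inference sample $\{(X_i,Y_i,Z_i)\}_{i=1}^n$. Both are i.i.d. from a law $P$ on $\mathbb R\times\mathbb R\times\mathbb R^{p-1}$.

A *transformation* is a measurable function $g_1(y,z)$ or $g_2(x,z)$ with values in $[-1,1]$. It is *plain* if it does not depend on $z$, as in CFL. Dependence on $z$ is needed to see interactions (Scheidegger, Hörrmann and Bühlmann, 2022; Lundborg et al., 2024).

A *learner*, such as a random forest, maps the training sample and a transformation $g$ to a fit $\widehat g:\mathbb R^{p-1}\to[-1,1]$. It may be randomized. Let $\mathcal G_1$ and $\mathcal G_2$ be finite families of transformations, of any size. The next two conditions are those of CFL.

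**Condition 1.** $\mathbb E_P\{\widehat g(Z)-\mathbb E_P(g\mid Z)\}^2\le B_1$ for every $g\in\mathcal G_1$.

**Condition 2.** $\mathbb E_P\{\widehat g(Z)-\mathbb E_P(g\mid Z)\}^2\le B_2$ for every $g\in\mathcal G_2$.

The problem is symmetric in $X$ and $Y$, so we assume $0<B_1\le B_2<1$. Fix $\alpha\in(0,1/2)$. A test is any randomized function of both samples. It is *valid* if its rejection probability is at most $\alpha$ under every $P$ that satisfies $X\perp Y\mid Z$ and Conditions 1–2.

**Definition 1.** A law $Q$ is *detectable* if there are families $\mathcal G_1,\mathcal G_2$, a sample size $n$ and a test with the following property. For every learner the test is valid, and it has power at least $1-\alpha$ at $Q$ whenever Conditions 1–2 hold at $Q$.

The law $Q$ is *undetectable* if every valid test has power at most $\alpha$ at $Q$. This must hold for all $N$ and $n$, all finite families, and every learner that satisfies Conditions 1–2 at $Q$ with the bounds $B_1/4$ and $B_2/4$.

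The two properties exclude each other, as the learner that returns $\mathbb E_Q(g\mid Z)$ shows. Undetectability applies to each fixed learner, including an actual random forest.

Let $\mu_z$ and $\nu_z$ be the conditional laws of $X$ and $Y$ given $Z=z$ under $Q$.

**Condition 3.** The law $Q_Z$ of $Z$ has no atoms, and
$$Q(dx,dy\mid z)=\{1+D_z(x,y)\}\,\mu_z(dx)\,\nu_z(dy),\qquad |D|\le\epsilon\le1/4.$$

We call $\epsilon$ the *amplitude*. For example, take the additive model $Y=h(X)+m(Z)+\varepsilon$ with independent standard logistic error and atomless $Z$. It has amplitude at most $e^{2\|h\|_\infty}-1$, whatever $m$ and the dependence among the features.

The signal strength of CFL, maximized over all pairs, is
$$\kappa(Q)=\sup_{g_1,g_2}\mathbb E_Q\,\mathrm{Cov}_Q(g_1,g_2\mid Z).$$
This is a conditional version of the cut norm; see Alon and Naor (2006). We call $Q$ *homogeneous* if $(X,Y)$ is independent of an atomless $Z$ and has uniform marginals on $[0,1]$. Plain transformations then suffice in the supremum.

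Below, $c$ and $C$ denote positive constants that depend only on $\alpha$, and also on $\beta$ when smoothness is assumed. They may change from line to line.

## 3 Two tests

### 3.1 One pair of transformations

For a pair $(g_1,g_2)$, the numerator of the FACT statistic is proportional to
$$\bar d=\frac1n\sum_{i=1}^n\{g_1(Y_i,Z_i)-\widehat g_1(Z_i)\}\{g_2(X_i,Z_i)-\widehat g_2(Z_i)\}.$$
The usual product bound on its bias gives the following benchmark.

**Proposition 1.** *Let $n\ge1/(B_1B_2)$. The test that rejects when $|\bar d|>5\sqrt{B_1B_2}/\alpha$ is valid. If $\kappa(Q)>10\sqrt{B_1B_2}/\alpha$, then $Q$ is detectable by this test with a suitable pair.*

### 3.2 The extractor test

Divide $[0,1)$ into $M$ equal intervals $I_1,\dots,I_M$, and let $e_a$ be the $a$th unit vector of $\mathbb R^M$. Put $\psi(x)=\mathrm{sign}\{\sin(2\pi Mx)\}\,e_a$ for $x\in I_a$, and $\psi(x)=0$ outside $[0,1)$.

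**Algorithm 1.** The inputs are a matrix $H\in\{\pm1\}^{M\times M}$, vectors $\sigma_1,\dots,\sigma_L\in\{\pm1\}^M$, and $\epsilon>0$. Set $\delta=\alpha/3$.

1. Fit the transformations $g_{1l}(y)=\sigma_l^T\psi(y)$ and $g_{2l}(x)=\sigma_l^T\psi(x)$ for $l\le L$.
2. Check that $(nL)^{-1}\sum_{i,l}\widehat g_{sl}(Z_i)^2\le B_s/\delta$ for $s=1,2$.
3. Reject if both checks pass and $\bar K=n^{-1}\sum_i\psi(X_i)^TH\psi(Y_i)>\epsilon/5$.

The fits are never subtracted from the data. They only certify that, given $Z$, neither variable favors a few of the half-intervals. If the variables are also conditionally independent, a random sign matrix turns them into a nearly unbiased sign. This is the defining property of a two-source extractor.

## 4 Nonasymptotic theory

For $a>0$, define
$$\tau_a(\epsilon)=\min\big\{\sqrt{B_1B_2}\,e^{-a\epsilon^2/B_2},\ B_1/\epsilon\big\}.$$

### 4.1 A lower bound at every alternative

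**Theorem 1.** *Every $Q$ that satisfies Condition 3 and $\kappa(Q)\le\tau_{128}(\epsilon)/200$ is undetectable.*

The constants do not depend on the dimension, the sample sizes or the number of transformations. The null laws in the proof keep each conditional variance given $Z$ at least half as large as under $Q$. Adding the variance lower bounds of CFL, with their constants halved, therefore does not change the conclusion.

Theorem 1 and Proposition 1 together classify all weak alternatives.

**Corollary 1.** *Assume Condition 3 with $\epsilon^2\le\min(B_2/128,\,B_1/B_2)$. Then $Q$ is undetectable if $\kappa(Q)\le\sqrt{B_1B_2}/600$. It is detectable with one pair if $\kappa(Q)>10\sqrt{B_1B_2}/\alpha$.*

In this range, no combination of transformations improves on the best single pair by more than a constant factor. The best pair depends on $Q$, and the competing test is allowed to depend on $Q$ as well.

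We now describe the construction behind Theorem 1. Fix $Q_Z$, $\mu_z$ and $\nu_z$. A *kernel* is a measurable $D$ with $|D|\le1$ that integrates to zero against $\mu_z$ in $x$ and against $\nu_z$ in $y$. It defines a law as in Condition 3. Write $\kappa(D)$ for the signal strength of this law, and put
$$v_1=\sup_{g_1}\mathbb E\{\mathbb E(g_1\mid X,Z)-\mathbb E(g_1\mid Z)\}^2,\qquad v_2=\sup_{g_2}\mathbb E\{\mathbb E(g_2\mid Y,Z)-\mathbb E(g_2\mid Z)\}^2 .$$
Each difference in braces is bounded by $\|D\|_\infty$ and has $L_1$ norm at most $\kappa(D)$. Hence
$$v_1,\ v_2\le\|D\|_\infty\,\kappa(D).\tag{1}$$

**Definition 2.** A kernel has a *common cause of strength* $(\gamma_1,\gamma_2)$ if its law can be extended by a random element $U$ of a standard Borel space such that $X\perp Y\mid(U,Z)$ and
$$\mathbb E\{\mathbb E(g_s\mid U,Z)-\mathbb E(g_s\mid Z)\}^2\le\gamma_s$$
for all transformations $g_s$, $s=1,2$.

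**Proposition 2.** *Let $D$ be a kernel. Let $w_0(x,z)$ be bounded above and away from zero, with $\mathbb Ew_0(X,Z)\le1$, and put*
$$\rho^2=\sup_{y,z}\int\frac{D_z(x,y)^2}{w_0(x,z)}\,\mu_z(dx).$$
*For every $t>0$, the kernel $D$ has a common cause of strength*
$$\gamma_1=4v_1+64\,t\,\kappa(D)^2e^{2t\rho^2},\qquad \gamma_2=2v_2+4/t .$$

Roughly, $t$ is the number of decoys. A longer list reveals less about $X$ and more about $Y$.

### 4.2 Power beyond the product rate

Both terms of the lower bound are sharp, apart from the constant in the exponent.

**Theorem 2.** *There are $c,C>0$ such that, whenever $C\sqrt{B_1B_2}\le\epsilon\le1/4$, some homogeneous $Q$ of amplitude at most $\epsilon$ satisfies $\kappa(Q)\le C\tau_c(\epsilon)$ and is detectable. The test uses plain transformations, and any $n\ge C/(B_1B_2)$ suffices.*

The exponential term comes from the homogeneous alternatives
$$D(x,y)=\epsilon H_{ab}\sin(2\pi Mx)\sin(2\pi My),\qquad (x,y)\in I_a\times I_b.\tag{2}$$

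**Proposition 3.** *Let $M\ge k=\lceil1/B_1\rceil$ and $L=\lceil4B_1^{-2}\log(2M)\rceil$. There are $H$ and $\sigma_1,\dots,\sigma_L$ such that (2) has $\kappa(D)\le C\epsilon/\sqrt M$ for every $\epsilon\le1/4$. Moreover, there is $C_0=C_0(\alpha)$ such that Algorithm 1 detects (2) whenever*
$$C_0\sqrt{B_2\log(eM/k)}\le\epsilon\le1/4\quad\text{and}\quad n\ge C/\epsilon^2 .$$

Take $B_1=B_2=B\to0$ and fix $\epsilon$. Algorithm 1 then uses $O(B^{-3})$ transformations. It detects an alternative under which every bounded pair has signal at most $e^{-c'/B}$, for some $c'>0$. The product rate would require a signal of order $B$. By Theorem 1, no test can go below $e^{-C'/B}$ for a suitable $C'$.

The same family shows that undetectable dependence need not be small in total variation. With $\epsilon=\sqrt{B_2}/4$ and $M$ large, (2) is undetectable by Theorem 1. Yet its total variation distance from the product of its marginals is of order $\sqrt{B_2}$, far above $\sqrt{B_1B_2}$.

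### 4.3 Smooth alternatives

The alternatives (2) oscillate rapidly. We next show how much roughness an improvement requires.

For $0<\beta\le1$, let $\mathcal Q_\beta$ consist of the laws that satisfy Condition 3, have atomless $\mu_z$ and $\nu_z$, and have conditional copula densities $q_z$ with
$$|q_z(x,y)-q_z(x',y')|\le|x-x'|^\beta+|y-y'|^\beta .$$
No regularity in $z$ is required.

**Theorem 3.** *Let $B_1=B_2=B$ and $\theta=\max\{1,(2\beta+1)/(4\beta)\}$. There is $C$ such that the following hold for all sufficiently small $B$.*

1. *Every $Q\in\mathcal Q_\beta$ with $\kappa(Q)\le B^\theta\log^{-C}(1/B)$ is undetectable.*
2. *Some homogeneous $Q\in\mathcal Q_\beta$ with $\kappa(Q)\le B^\theta\log^{C}(1/B)$ is detectable.*

For $\beta\ge1/2$, one pair of transformations is thus optimal at every alternative in $\mathcal Q_\beta$, up to logarithms. For $\beta<1/2$ it can be beaten by a polynomial factor, and Theorem 3 gives the exact exponent.

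All these limits concern bounded transformations and tests that are valid under Conditions 1–2. Structural assumptions on the regression functions shrink the null hypothesis and may permit better rates. The matrix $H$ is obtained by the probabilistic method, and Algorithm 1 is meant as a proof of attainability rather than a practical default.

# Supplementary Material

Section A derives the theorems from Propositions 1–3 and the lemmas of Section B. For a matrix $A$, we write $\|A\|$ for its spectral norm and $\|A\|_{\infty\to1}=\max\{u^TAu':\|u\|_\infty,\|u'\|_\infty\le1\}$.

## A Proofs of Theorems 1–3

### A.1 Proof of Theorem 1

By Lemma 1, it suffices to find a common cause for the kernel $4D$ with $\gamma_s<B_s$ for $s=1,2$. Write $\kappa=\kappa(Q)$. By (1), the quantities $v_1,v_2$ of $4D$ are at most $16\epsilon\kappa\le16B_1/200$.

Apply Proposition 2 to $4D$ with $w_0=1$ and $t=8/B_2$. Since $\rho\le4\epsilon$, we obtain
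$$\gamma_2\le0.16B_1+B_2/2<B_2,$$
$$\gamma_1\le0.32B_1+8192\,\kappa^2e^{256\epsilon^2/B_2}/B_2\le\Big(0.32+\frac{8192}{200^2}\Big)B_1<B_1 .$$
This proves Theorem 1.

Under the assumptions of Corollary 1 we have $\tau_{128}(\epsilon)\ge\sqrt{B_1B_2}/e$. The corollary follows because $200e<600$. ∎

### A.2 Proof of Theorem 2

We give an example for each term of $\tau_c(\epsilon)$. Let $s(x)$ equal $1$ on $[0,1/2)$, $-1$ on $[1/2,1]$, and $0$ elsewhere.

*The first term.* Put $r=\epsilon^2/(2C_0^2B_2)$. If $r<1$, take
$$D(x,y)=11\alpha^{-1}\sqrt{B_1B_2}\,s(x)s(y).$$
Its amplitude is at most $\epsilon$, and Proposition 1 detects it. Its signal is at most $C\sqrt{B_1B_2}\,e^{-r/4}$.

If $r\ge1$, take (2) with $M=k\lfloor e^r\rfloor$. Then $\log(eM/k)\le2r$, so Proposition 3 shows that it is detectable. Moreover,
$$\kappa\le C\epsilon\sqrt{B_1}\,e^{-r/2}\le C\sqrt{B_1B_2r}\,e^{-r/2}\le C\sqrt{B_1B_2}\,e^{-r/4}.$$

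*The second term.* Put $q=C_1B_1/\epsilon^2$, where $C_1=C_1(\alpha)$ is chosen below. If $q>1$, then $B_1/\epsilon\ge\sqrt{B_1B_2/C_1}$, and the example for the first term already suffices.

Otherwise take $D(x,y)=\epsilon\,s(x/q)s(y)$, which has $\kappa=\epsilon q=C_1B_1/\epsilon$. Let $\mathcal G_1=\{s\}$, $n\ge1/B_1$ and $u_i=s(X_i/q)$. Define
$$W=\sum_iu_i\{s(Y_i)-\widehat s(Z_i)\}\Big/\Big(\sum_iu_i^2\Big)^{1/2},$$
with $W=0$ if the denominator vanishes.

Under the null hypothesis, condition on the fit and on all $(X_i,Z_i)$. The variance of $W$ is at most one. By the Cauchy–Schwarz inequality, its squared mean is at most the sum of the squared regression errors at $Z_1,\dots,Z_n$. Hence $\mathbb EW^2\le1+nB_1\le2nB_1$, and rejecting when $W>\sqrt{2nB_1/\alpha}$ is valid.

Under $Q$ we have $\mathbb E\{s(Y)\mid Z\}=0$, $\mathbb Eu_i^2=q$ and $\mathbb Eu_is(Y_i)=\epsilon q$. Let $\delta=\alpha/3$. The Chebyshev and Markov inequalities show that, with probability at least $1-\alpha$,
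$$\sum_iu_is(Y_i)\ge n\epsilon q-\sqrt{nq/\delta},\qquad\sum_iu_i^2\le nq/\delta,\qquad\sum_i\widehat s(Z_i)^2\le nB_1/\delta .$$
Since $n\epsilon q=\sqrt{nq}\sqrt{C_1nB_1}$, the first bound is positive when $C_1>1/\delta$. On this event,
$$W\ge\sqrt{\delta C_1nB_1}-1-\sqrt{nB_1/\delta}.$$
For large $C_1$ this exceeds the critical value. ∎

### A.3 Proof of Theorem 3

*Part 2.* For $\beta\ge1/2$, apply Proposition 1 to $D(x,y)=CB\sin(2\pi x)\sin(2\pi y)$.

For $\beta<1/2$, take (2) with
$$\epsilon=C_0\sqrt{\beta^{-1}B\log(1/B)},\qquad M=\lfloor(2\pi\epsilon)^{-1/\beta}\rfloor .$$
The function (2) vanishes on the cell boundaries, so it is continuous. Its increment over a distance $d$ in one coordinate is at most $2\pi\epsilon\min(Md,1)\le d^\beta$. Thus $Q\in\mathcal Q_\beta$.

For small $B$ we have $M\ge k$ and $\log(eM/k)\le\beta^{-1}\log(1/B)$. Proposition 3 gives detectability, with $\kappa\le C\epsilon^{1+1/(2\beta)}\le C\{B\log(1/B)\}^\theta$.

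*Part 1.* We split $D$ into polylogarithmically many pieces and apply Proposition 2 to each.

Transformations may depend on $z$. Replacing $X$ and $Y$ by their conditional probability integral transforms therefore changes neither $\kappa=\kappa(Q)$ nor the strength of a common cause. So assume that $\mu_z$ and $\nu_z$ are uniform and that $D_z=q_z-1$. We may also assume $\kappa>0$.

Let $\kappa_z$ be the signal strength of the homogeneous kernel $D_z$. The supremum defining it can be restricted to countably many step functions. Near-maximizers can thus be chosen measurably, which gives $\mathbb E\kappa_Z=\kappa$. Put
$$J=\lceil\beta^{-1}\log_2(1/\kappa)\rceil,\qquad\Lambda=2J^2+1,\qquad\kappa_*=(4\Lambda)^{-(\beta+2)/\beta}.$$
On the set $\{z:\kappa_z>\kappa_*\}$ we use the common cause $U=X$. This adds at most $\kappa/\kappa_*$ to each strength. For the rest of the construction, we set $D_z=0$ on this set.

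*Step 1: Haar blocks.* Let $\psi_{ja}$, $1\le a\le2^j$, be the Haar functions that take the values $\pm1$ on dyadic intervals of length $2^{-j}$. Since $D_z$ has zero marginals,
$$D=D^*+\sum_{0\le j,k<J}D^{jk},\qquad D_z^{jk}(x,y)=\sum_{a,b}A_{ab}\,\psi_{ja}(x)\psi_{kb}(y).$$
Here $A_{ab}=2^{j+k}\iint D_z(x,y)\psi_{ja}(x)\psi_{kb}(y)\,dx\,dy$, and we suppress its dependence on $(j,k,z)$.

The remainder $D^*$ is $D$ minus its averages over dyadic squares of side $2^{-J}$. It has zero marginals, and $\|D^*\|_\infty\le2\cdot2^{-\beta J}\le2\kappa$.

Fix a block and let $m=\max(j,k)$. The Hölder condition and the definition of $\kappa_z$ give
$$|A_{ab}|\le2^{-\beta m},\qquad\|A\|_{\infty\to1}\le2^{j+k}\kappa_z .$$
Consequently,
$$|A_{ab}|\le\min(2^{-\beta m},2^{2m}\kappa_*)\le\kappa_*^{\beta/(\beta+2)}=1/(4\Lambda).$$

*Step 2: splitting a block.* Let $r_a$ and $s_b$ be the Euclidean norms of row $a$ and column $b$ of $A$. Put
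$$A'_{ab}=A_{ab}\mathbf 1\{2^jr_a\ge2^ks_b\},\qquad A''=A-A',$$
and let $D'$ and $D''$ be the corresponding kernels. By Lemma 3, both matrices have $\infty\to1$ norm at most $2J\|A\|_{\infty\to1}$. Since $|\int g\psi_{ja}|\le2^{-j}$ whenever $|g|\le1$, it follows that $\kappa(D')$ and $\kappa(D'')$ are at most $2J\kappa$.

Khintchine's inequality gives $\sum_ar_a\le2\|A\|_{\infty\to1}$. Hence the weight
$$w_0(x,z)=\frac12+\frac{r_a}{2^{k+2}\kappa},\qquad x\in\mathrm{supp}\,\psi_{ja},$$
has mean at most one. For $y\in\mathrm{supp}\,\psi_{kb}$, omitting terms with $A_{ab}=0$,
$$\int\frac{D'_z(x,y)^2}{w_0(x,z)}\,dx\le4\kappa\sum_{a:\,2^jr_a\ge2^ks_b}\frac{2^kA_{ab}^2}{2^jr_a}\le4\kappa s_b\le4\kappa\,2^{(1/2-\beta)m}.$$
The same integral is at most $2\cdot2^{-2\beta m}$, because $w_0\ge1/2$.

If $\beta\ge1/2$, the first bound is at most $4\kappa$. If $\beta<1/2$, take the geometric mean of the two bounds with weights $1/\theta$ and $1-1/\theta$. The powers of $2^m$ then cancel. In both cases, $\rho^2\le4\kappa^{1/\theta}$ for $D'$.

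The same argument applies to $D''$ with $X$ and $Y$ interchanged. For $D^*$, the same bounds on the signal and on $\rho^2$ hold with $w_0=1$.

*Step 3: recombining.* We have written $D$ as a sum of $\Lambda$ pieces, so $4D$ is the average of these pieces multiplied by $4\Lambda$. For small $\kappa$, each multiplied piece is bounded by one and is therefore a kernel. Its signal is at most $\bar\kappa=8\Lambda J\kappa$. In one of the two orientations, its $\rho^2$ is at most $\bar\rho^2=64\Lambda^2\kappa^{1/\theta}$.

Apply Proposition 2 with $1/t=\bar\kappa+\bar\rho^2$, and use (1). Each piece has a common cause with both strengths at most $C(\bar\kappa+\bar\rho^2)$.

Now choose a piece uniformly at random, independently of $Z$, and include its index in $U$. All pieces have the same conditional marginals, so this is a common cause for their average, with the same bound. Including the set removed at the start, both strengths for $4D$ are at most
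$$C(\bar\kappa+\bar\rho^2)+\kappa/\kappa_*\le\kappa^{1/\theta}\log^{C'}(1/\kappa)$$
for small $\kappa$, where $C'$ depends only on $\beta$. The right side is increasing near zero. It is less than $B$ when $\kappa\le B^\theta\log^{-C}(1/B)$ with $C$ large enough. Lemma 1 completes the proof. ∎

## B Proofs of Propositions 1–3 and key lemmas

### B.1 Proof of Proposition 1

Let $P$ satisfy Conditions 1–2, and put $e_s=\widehat g_s-\mathbb E_P(g_s\mid Z)$. Given the fits, the summands of $\bar d$ are i.i.d. and bounded by four. Their mean is
$$\mathbb E_P\mathrm{Cov}_P(g_1,g_2\mid Z)+\int e_1e_2\,dP_Z .$$
The Cauchy–Schwarz inequality gives
$$\mathbb E\,\big|\bar d-\mathbb E_P\mathrm{Cov}_P(g_1,g_2\mid Z)\big|\le\sqrt{B_1B_2}+4/\sqrt n\le5\sqrt{B_1B_2}.$$
Both assertions follow from Markov's inequality. ∎

### B.2 Proof of Proposition 2

Write $\kappa=\kappa(D)$. If $\kappa=0$, then $X\perp Y\mid Z$ and a constant $U$ works. So assume $\kappa>0$.

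We use an elementary inequality twice. If $S>0$, $|G|\le S$ and $|m|\le1$, then
$$S(G/S-m)^2\le2(G-m)^2+2(S-1)^2.\tag{3}$$
To see this, note that
$$G/S-m=(G-m)-(G/S)(S-1),\qquad S(G/S-m)=(G-m)-m(S-1).$$
Both are at most $|G-m|+|S-1|$ in absolute value, and multiplying them gives (3). When $S=0$, we read the left side of (3) as zero.

*Step 1: the common cause.* Take the weight $w$ from Lemma 2 and put $\lambda=t/w$, which is bounded. Given $(Y,Z)=(y,z)$, let $\Pi$ be a Poisson process on $\mathbb R$, independent of $X$, with the finite intensity
$$\lambda(x,z)\{1+D_z(x,y)\}\,\mu_z(dx).$$
Let $U=\Pi+\delta_X$ be the unordered list obtained by adding $X$ to $\Pi$.

The Mecke equation (Last and Penrose, 2018, Theorem 4.1) states that a Poisson process with intensity $\eta$ satisfies
$$\mathbb E\sum_{x\in\Pi}f(x,\Pi)=\int\mathbb Ef(x,\Pi+\delta_x)\,\eta(dx)$$
for every measurable $f\ge0$. In our setting it gives
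$$\mathbb E\{f(X,U)\mid Y,Z\}=\mathbb E\Big\{\sum_{x\in\Pi}\frac{f(x,\Pi)}{\lambda(x,Z)}\ \Big|\ Y,Z\Big\}.\tag{4}$$
Thus, given $(U,Y,Z)$, the variable $X$ is a point of $U$ chosen with probability proportional to $1/\lambda(\cdot,Z)$. This rule does not involve $Y$, so $X\perp Y\mid(U,Z)$.

*Step 2: the effect on $X$.* Fix $g_2$, and define
$$G(u)=\sum_{x\in u}\frac{g_2(x,Z)}{\lambda(x,Z)},\qquad S(u)=\sum_{x\in u}\frac1{\lambda(x,Z)},\qquad m=\mathbb E(g_2\mid Z).$$
Then $\mathbb E(g_2\mid U,Z)=G(U)/S(U)$. By (4) and (3),
$$\mathbb E\Big\{\frac{G(U)}{S(U)}-m\Big\}^2=\mathbb E\Big[S(\Pi)\Big\{\frac{G(\Pi)}{S(\Pi)}-m\Big\}^2\Big]\le2\mathbb E\{G(\Pi)-m\}^2+2\mathbb E\{S(\Pi)-1\}^2 .$$
Given $(Y,Z)$, the sum $G(\Pi)$ has mean $\mathbb E(g_2\mid Y,Z)$ and variance $\mathbb E(g_2^2/\lambda\mid Y,Z)$. The sum $S(\Pi)$ is the special case $g_2=1$. Since $\mathbb E(1/\lambda)=\mathbb Ew/t\le1/t$, the display is at most $2(v_2+1/t)+2/t=\gamma_2$.

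*Step 3: the effect on $Y$.* The list $U$ is a function of $(X,\Pi)$. By Jensen's inequality, it suffices to bound the effect of conditioning on $(X,\Pi)$.

Let $\mathbb E_0$ refer to the law under which $Z\sim Q_Z$ and, given $Z=z$, the variable $X\sim\mu_z$ is independent of a Poisson process $\Pi$ with intensity $\lambda\mu_z$. Given $Z=z$, the likelihood ratio of $(X,\Pi)$ when $Y=y$ is
$$\ell_y=\{1+D_z(X,y)\}\prod_{x\in\Pi}\{1+D_z(x,y)\}\,\exp\Big\{-\int\lambda(x,z)D_z(x,y)\,\mu_z(dx)\Big\}.$$
Fix $g_1$, and now put $G=\int g_1(y,Z)\ell_y\,\nu_Z(dy)$, $S=\int\ell_y\,\nu_Z(dy)$ and $m=\mathbb E(g_1\mid Z)$. Bayes' formula and (3) give
$$\mathbb E\{\mathbb E(g_1\mid X,\Pi,Z)-m\}^2=\mathbb E_0\{S(G/S-m)^2\}\le2\mathbb E_0(G-m)^2+2\mathbb E_0(S-1)^2.\tag{5}$$

Define
$$R_0(y,y')=\int D_z(x,y)D_z(x,y')\,\mu_z(dx),$$
and define $R$ in the same way with $\lambda\mu_z$ in place of $\mu_z$. A Poisson process with finite intensity $\eta$ satisfies $\mathbb E\prod_{x\in\Pi}f(x)=\exp\int(f-1)\,d\eta$ for bounded $f\ge0$. Therefore
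$$\mathbb E_0\{(\ell_y-1)(\ell_{y'}-1)\mid Z=z\}=(1+R_0)e^R-1=R_0+R\,\Gamma,$$
where
$$\Gamma=(1+R_0)\sum_{i\ge0}\frac{R^i}{(i+1)!}$$
and all products are pointwise.

Represent $\mu_z$ through its quantile function. Then $R_0$ and $R$ are Gram kernels of jointly measurable maps of $(y,z)$ into $L_2[0,1]$. Taking tensor products and direct sums gives
$$\Gamma(y,y')=\langle\varphi(y,z),\varphi(y',z)\rangle$$
for a measurable $\ell_2$-valued map $\varphi$. We have $R_0(y,y)\le1$. Since $w\ge w_0/2$, we also have $R(y,y)\le2t\rho^2$. Hence $\|\varphi\|^2\le2e^{2t\rho^2}$.

Now $G-m=\int g_1(y,Z)(\ell_y-1)\,\nu_Z(dy)$. With the operator $T$ of Lemma 2,
$$\mathbb E_0(G-m)^2=\mathbb E(Tg_1)^2+t\,\mathbb E\frac{\|T(g_1\varphi)\|^2}{w}\le v_1+16\,t\kappa^2e^{2t\rho^2}.$$
The choice $g_1=1$ gives the same bound for $\mathbb E_0(S-1)^2$. Substituting both into (5) yields $\gamma_1$. ∎

### B.3 Proof of Proposition 3

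*Step 1: the matrix.* Let $H$ have independent random signs. Let $\|H\|_{(i)}$ be the largest spectral norm of an $i\times i$ submatrix. The unit sphere of $\mathbb R^i$ has a $1/4$-net of size at most $9^i$. Hoeffding's inequality and a union bound give
$$\mathbb P(\|H\|_{(i)}>2x)\le2\,(eM/i)^{2i}\,81^i\,e^{-x^2/2}.$$
Applying this with $i=k$ and $i=M$, we can fix $H$ such that
$$\|H\|_{(k)}\le C\sqrt{k\log(eM/k)},\qquad\|H\|\le C\sqrt M .$$
For plain transformations, $\iint Dg_1g_2=\epsilon\,u^THu'$ with $\|u\|_\infty,\|u'\|_\infty\le1/M$. Hence $\kappa(D)\le\epsilon\|H\|/M\le C\epsilon/\sqrt M$.

Next let $u,u'$ be any vectors with $\|u\|_1,\|u'\|_1\le1$. Sort the coordinates of $u$ by decreasing absolute value and cut them into blocks of size $k$. The $\ell_2$ norm of each block after the first is at most $k^{-1/2}$ times the $\ell_1$ norm of the preceding block. The block norms therefore sum to at most $\|u\|_2+k^{-1/2}$. Treating $u'$ in the same way, we obtain
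$$|u^THu'|\le C\sqrt{k\log(eM/k)}\,\big(\|u\|_2+k^{-1/2}\big)\big(\|u'\|_2+k^{-1/2}\big).\tag{6}$$

*Step 2: the transformations.* Draw $\sigma_1,\dots,\sigma_L$ with independent random signs. For $a\ne b$,
$$\mathbb P\Big(\Big|L^{-1}\sum_l\sigma_{la}\sigma_{lb}\Big|>B_1\Big)\le2e^{-LB_1^2/2}\le\frac1{2M^2}.$$
We can thus fix the vectors so that none of these events occurs. Then
$$\|u\|_2^2\le L^{-1}\sum_l(\sigma_l^Tu)^2+B_1\qquad\text{whenever }\|u\|_1\le1.\tag{7}$$

*Step 3: size.* Let $P$ be a null law satisfying Conditions 1–2. Put $u(z)=\mathbb E_P\{\psi(X)\mid Z=z\}$ and $u'(z)=\mathbb E_P\{\psi(Y)\mid Z=z\}$. Both have $\ell_1$ norm at most one.

By Markov's inequality, outside an event of probability $2\delta$, the squared regression errors of family $s$, averaged over $i$ and $l$, are at most $B_s/\delta$ for both $s=1,2$. Suppose this holds and both checks pass. Then (7) gives
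$$\frac1n\sum_i\|u(Z_i)\|_2^2\le\frac{5B_2}\delta,\qquad\frac1n\sum_i\|u'(Z_i)\|_2^2\le\frac{5B_1}\delta .$$

These events depend only on the fits and on $Z_1,\dots,Z_n$. Condition on these. By conditional independence, $\bar K$ has mean $n^{-1}\sum_iu(Z_i)^THu'(Z_i)$. Using (6), the Cauchy–Schwarz inequality and $1\le kB_1\le2$, this mean is at most
$$C\delta^{-1}\sqrt{kB_1B_2\log(eM/k)}\le C\delta^{-1}\sqrt{B_2\log(eM/k)}\le\epsilon/10,$$
provided $C_0$ is large enough.

The conditional variance of $\bar K$ is at most $1/n$. For $n\ge100/(\delta\epsilon^2)$, Chebyshev's inequality bounds the conditional rejection probability by $\delta$. The size is therefore at most $3\delta=\alpha$.

*Step 4: power.* Under (2), every $g_{sl}$ has conditional mean zero given $Z$. By Conditions 1–2 and Markov's inequality, each check fails with probability at most $\delta$. Also $\mathbb E_Q\bar K=4\epsilon/\pi^2>2\epsilon/5$, so
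$$\mathbb P_Q(\bar K\le\epsilon/5)\le25/(n\epsilon^2)\le\delta .$$
The power is at least $1-\alpha$. ∎

### B.4 Lemma 1 and its proof

**Lemma 1.** *Let $Q$ satisfy Condition 3. If $4D$ has a common cause of strength $(\gamma_1,\gamma_2)$ with $\gamma_s<B_s$ for $s=1,2$, then $Q$ is undetectable.*

*Proof.* Represent the conditional law of the common cause given $Z=z$ as that of a measurable function of $(z,\xi)$, with $\xi$ uniform on $[0,1]$. Let $\mu_{z,\xi}$ and $\nu_{z,\xi}$ be the corresponding conditional laws of $X$ and $Y$. Their averages over $\xi$ are $\mu_z$ and $\nu_z$. The average of their product is $(1+4D_z)\,\mu_z\otimes\nu_z$. Hence
$$\pi_{z,\xi}=\frac{\mu_z+\mu_{z,\xi}}2\otimes\frac{\nu_z+\nu_{z,\xi}}2\qquad\text{satisfies}\qquad\int_0^1\pi_{z,\xi}\,d\xi=Q(\cdot\mid z).$$
Under $\pi_{z,\xi}$, the variance of each transformation is at least half its value under $Q(\cdot\mid z)$.

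Partition the space of $Z$ into $M$ cells of equal $Q_Z$-probability. Draw independent uniforms $\boldsymbol\xi=(\xi_1,\dots,\xi_M)$. Let $P_{\boldsymbol\xi}$ have $Z$-marginal $Q_Z$ and conditional law $\pi_{z,\xi_a}$ on cell $a$. Each $P_{\boldsymbol\xi}$ satisfies $X\perp Y\mid Z$.

In a sample of size $k$, the values of $Z$ fall in distinct cells except with probability at most $k^2/M$. Given such values, averaging over $\boldsymbol\xi$ produces exactly the conditional law of the sample under $Q$. So the average of $P_{\boldsymbol\xi}^{\otimes k}$ converges to $Q^{\otimes k}$ in total variation as $M\to\infty$.

Apply this to a bounded statistic $\phi$, and to the product of two copies of $\phi$ computed on disjoint samples. The first two moments of $\mathbb E_{P_{\boldsymbol\xi}}\phi$ converge to $\mathbb E_Q\phi$ and $(\mathbb E_Q\phi)^2$. Thus
$$\mathbb E_{P_{\boldsymbol\xi}}\phi\to\mathbb E_Q\phi\quad\text{in probability.}\tag{8}$$
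Any auxiliary randomization may be averaged out in $\phi$.

Fix $g\in\mathcal G_s$. Apply (8) to the function of the training sample
$$\phi_g=\int\{\widehat g(z)-\mathbb E_Q(g\mid Z=z)\}^2\,Q_Z(dz).$$
Its mean under $Q$ is at most $B_s/4$. Next consider
$$\int\{\mathbb E_{P_{\boldsymbol\xi}}(g\mid Z=z)-\mathbb E_Q(g\mid Z=z)\}^2\,Q_Z(dz).$$
This is a sum of $M$ independent terms in $[0,1/M]$, and its mean is at most $\gamma_s/4$. By the triangle inequality, the root mean squared error of $\widehat g$ under $P_{\boldsymbol\xi}$ is at most
$$\tfrac12\sqrt{B_s}+\tfrac12\sqrt{\gamma_s}+o_{\mathbb P}(1).$$

The families are finite and $\gamma_s<B_s$. So $P_{\boldsymbol\xi}$ satisfies Conditions 1–2 with probability tending to one. On that event, a valid test rejects under $P_{\boldsymbol\xi}$ with probability at most $\alpha$. Applying (8) to the test shows that the same bound holds under $Q$. ∎

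### B.5 Lemma 2 and its proof

For a kernel $D$, define
$$Th(x,z)=\int D_z(x,y)\,h(y,z)\,\nu_z(dy),$$
acting coordinatewise on vector-valued $h$. Then $Tg_1=\mathbb E(g_1\mid X,Z)-\mathbb E(g_1\mid Z)$, and $T:L_\infty\to L_1$ has norm $\kappa=\kappa(D)$. The next lemma is a standard factorization argument, which we include in the form we need.

**Lemma 2.** *Let $\kappa>0$ and let $w_0$ be as in Proposition 2. There is a function $w(x,z)\ge w_0/2$ with $\mathbb Ew\le1$ such that*
$$\mathbb E\big(\|Th\|^2/w\big)\le8\kappa^2$$
*for every measurable $\ell_2$-valued $h$ with $\|h(y,z)\|\le1$.*

*Proof.* Grothendieck's inequality (see Pisier, 2012) states that every bounded operator $T:L_\infty\to L_1$ satisfies
$$\Big\|\Big(\sum_i|Th_i|^2\Big)^{1/2}\Big\|_1\le K_G\,\|T\|\,\Big\|\Big(\sum_i|h_i|^2\Big)^{1/2}\Big\|_\infty$$
for finite families $(h_i)$, where $K_G<2$.

Let $\mathcal F$ be the set of functions $F=\sum_i(Th_i)^2$ obtained from finite families with $\sum_ih_i^2\le1$. Concatenating rescaled families shows that $\mathcal F$ is convex. Every $F\in\mathcal F$ satisfies $0\le F\le1$ and $\mathbb E\sqrt F\le2\kappa$.

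The set
$$\mathcal W=\Big\{w:\ \frac{w_0}2\le w\le\frac{w_0}2+\frac1{4\kappa},\ \ \mathbb Ew\le1\Big\}$$
is convex and weakly compact in $L_2$. The map $(w,F)\mapsto\mathbb E(F/w)$ is linear and continuous in $F$. It is convex and norm-continuous in $w$, and hence weakly lower semicontinuous in $w$.

For a given $F$, the function $w=w_0/2+\sqrt F/(4\kappa)$ lies in $\mathcal W$ and satisfies
$$\mathbb E(F/w)\le4\kappa\,\mathbb E\sqrt F\le8\kappa^2.$$
The minimax theorem (Sion, 1958) yields one $w\in\mathcal W$ that works for all $F\in\mathcal F$. Monotone convergence extends the bound to infinitely many coordinates. ∎

### B.6 Lemma 3 and its proof

The following bound on triangular truncation goes back to Kwapień and Pełczyński (1970).

**Lemma 3.** *Let $A$ have at most $2^m$ rows and at most $2^m$ columns. For real numbers $(x_a)$ and $(y_b)$, put $A'_{ab}=A_{ab}\mathbf 1\{x_a\ge y_b\}$. Then $\|A'\|_{\infty\to1}\le(m+1)\|A\|_{\infty\to1}$.*

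*Proof.* Rank all the numbers $x_a$ and $y_b$ together, placing rows above columns in case of ties. The ranks are distinct integers with $m+1$ binary digits. We have $x_a\ge y_b$ exactly when the rank of row $a$ has a one at the first digit where the two ranks differ. Split $A'$ into $m+1$ matrices according to the position of this digit.

Each of these matrices is the restriction of $A$ to a union of rectangles, indexed by the common prefix of the ranks. The rectangles have pairwise disjoint row sets and pairwise disjoint column sets. To obtain this restriction from $A$, multiply the rows and columns of each rectangle by one common random sign, independently across rectangles. Set all other rows and columns to zero, and take the expectation. These operations do not increase $\|\cdot\|_{\infty\to1}$, and summing over the $m+1$ positions proves the lemma. ∎
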